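# Exact Decentralized Optima and Sharp Rates in Finite-Horizon Robust Mean Field LQG Control under a Coupling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** – This paper studies finite-horizon social control of $N$ linear-quadratic-Gaussian (LQG) agents. Each agent observes only its own state, while a common adversarial drift observes all agents. We assume nondegenerate noise, Gaussian initial states, solvability of the $H_\infty$ Riccati equation of the mean, and a coupling condition. The last condition always holds when the agents interact only through their costs. With dynamic coupling, it holds on an open set containing all models with $\gamma\le1$, where $\gamma$ is the disturbance gain of the ordinary LQ feedback.

Under these assumptions we solve the problem exactly for all large $N$, and for every $N\ge2$ under cost coupling. Among nonlinear, history-dependent and nonidentical strategies, the optimum is unique and affine. For nonsingular initial covariance, the optimal cost converges at rate $O(1/N)$ if $\gamma<1$, exactly $N^{-2/3}$ if $\gamma=1$, and exactly $N^{-1/2}$ if $\gamma>1$. The last two constants are identified. For deterministic initial states and $\gamma\ge1$, the exact rate is $\log N/N$. If $\gamma>1$, the state average under the worst-case drift stays random in the limit.

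## I. Introduction

### A. Background and Motivation

In mean field social control, many weakly coupled agents minimize the sum of their costs. For LQG models, the standard design replaces the state average by a deterministic function and gives each agent a Riccati feedback of its own state [2]. Without model uncertainty, the resulting error per agent is $O(1/N)$ [3], [4].

Huang and Huang [5] studied mean field games with a common adversarial drift. Wang, Huang and Zhang [1] posed the cooperative problem: minimize the worst-case social cost over controls based on each agent's own state history. They obtained Riccati laws with an $O(1/\sqrt N)$ optimality estimate. Related work treats uncertain volatility [6] and nonlinear robust mean field control [7].

In [1], the maximization over the drift is performed with the input processes held fixed. When the laws are run as feedback, the drift also changes what the agents observe and hence what they do. The agents can also signal to each other through the state average, and in such problems nonlinear laws may beat linear ones [8]. We ask what the optimal decentralized feedback is, and how fast its cost converges.

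### B. Challenge and Contribution

There are three difficulties. First, a lower bound must cover arbitrary measurable strategies. Second, the cost need not be convex in the strategies when the dynamics are coupled. Third, for $\gamma\ge1$ the limit of the optimal laws has infinite worst-case cost in every finite population. One therefore cannot solve a limit problem and substitute its solution.

Under assumptions (A0)–(A3) below, the main contributions are as follows.

(i) The $N$-agent problem has a unique optimum, which is affine, for all large $N$. This holds for every $N\ge2$ in a class that contains all cost-coupled models and the numerical example of [1] with nonzero noise (Theorems 2.1 and 3.1).

(ii) The optimal laws converge to an LQ feedback plus a Kalman filter of some finite order $k$. The adversary amplifies the vanishing average noise into a $k$-dimensional common noise. We have $k\ge1$ exactly when $\gamma>1$ (Theorem 3.1).

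(iii) The difference between the optimal cost per agent and its limit has the following order (Theorem 3.2).

| Initial states | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
| Nonsingular covariance | $O(1/N)$ | exactly $N^{-2/3}$ | exactly $N^{-1/2}$ |
| Deterministic | $O(1/N)$ | exactly $\log N/N$ | exactly $\log N/N$ |

(iv) All these regimes occur in a scalar consensus model. In that model, $k$ grows at least linearly with the horizon when the drift penalty is small (Section IV).

Several ideas come from earlier work. Taking the observed signal as the adversary's variable is due to Gattami [10], who proved linear optimality for deterministic minimax teams under an analogue of our condition $\beta\le1$. We combine it with Radner's argument for static Gaussian teams [9]. A maximal correlation bound and a fixed-point argument then allow $\beta>1$. Least favourable Gaussian laws also yield linear optimality in centralized distributionally robust control [11].

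Our limit problem is of mixed $H_2/H_\infty$ type. Its stationary counterpart has nonrational solutions [12], and its multiplier was interpreted as a covariance in [13]. The determinant in Proposition 2.1 is a finite-horizon form of the entropy in [14]. For centralized nonlinear mean field control, the rate $1/N$ holds in a region of regularity [15], and a logarithmic loss is known in the related vanishing viscosity problem [16]. These works do not treat the decentralized finite-population problem considered here.

### C. Organization and Notation

Section II treats a fixed population. Section III gives the consistency system and the large-population theorems, whose proofs are in the appendices. Section IV presents an example, and Section V concludes.

*Notation:* We write $v^{(N)}=\frac1N\sum_iv_i$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ are the Hilbert–Schmidt, operator and trace norms, and $D>0$ means uniformly positive. A Hilbert–Schmidt operator $Z$ is identified with its kernel, and $(Z\,dW)(t)=\int_0^TZ(t,s)\,dW(s)$. It is called *Volterra* if its kernel vanishes for $s>t$. Positive constants $c,C$ may change from line to line.

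## II. Robust Social Control of a Finite Population

The state $x_i\in\mathbb R^n$ and the cost of agent $i$, $1\le i\le N$, are given by

$$dx_i=[Ax_i+Bu_i+Gx^{(N)}+f]\,dt+\sigma\,dW_i,\qquad x_i(0)=\bar x_0+S\xi_i,\tag{1}$$

$$J_i=\tfrac12\mathbb E\int_0^T\big\{|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_{R_1}^2-|f|_{R_2}^2\big\}dt+\tfrac12\mathbb E|x_i(T)|_H^2 .\tag{2}$$

All coefficients are constant. The following assumptions are in force throughout.

**(A0)** The matrix $\sigma\in\mathbb R^{n\times n}$ is invertible, and $S\in\mathbb R^{n\times n_0}$ has full column rank. The $\xi_i$ are standard Gaussian vectors, the $W_i$ are standard Brownian motions, and all are independent. The case $n_0=0$ means deterministic initial states.

**(A1)** $Q\ge0$, $H\ge0$, $R_1>0$ and $R_2>0$. By a change of input coordinates we take $R_1=I$.

**(A2)** The following equation has a solution on $[0,T]$:

$$\dot P+(A+G)^TP+P(A+G)-P(BB^T-R_2^{-1})P+(I-\Gamma)^TQ(I-\Gamma)=0,\quad P(T)=H.$$

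Assumption (A2) is the usual state-feedback $H_\infty$ condition for the mean. By Riccati comparison, it follows from (A2′) of [1].

Let $L^2_{\mathcal F}$ be the space of square-integrable processes that are progressively measurable for the filtration of all $\xi_j,W_j$. Put

$$g=\sigma^{-1}(Gx^{(N)}+f),\qquad y_i(t)=W_i(t)+\int_0^tg\,ds.$$

Then $dx_i=(Ax_i+Bu_i)dt+\sigma dy_i$. Given its own past inputs, agent $i$ therefore has the same information in $x_i$ as in $(\xi_i,y_i)$.

A *decentralized strategy* $\varphi$ is a family of progressively measurable functionals $u_i(t)=\varphi_i(t,\xi_i,y_i)$ such that

$$\mathbb E\|u_i\|^2\le C_\varphi(1+\mathbb E\|g\|^2)\qquad\text{for all }g\in L^2_{\mathcal F}.\tag{3}$$

No continuity or symmetry is required. Every path-dependent Lipschitz feedback of $x_i$ is included.

For given $\varphi$, each $g\in L^2_{\mathcal F}$ determines in turn $y_i$, $u_i$, $x_i$ and $f=\sigma g-Gx^{(N)}$. Every adapted square-integrable closed-loop solution arises in this way. Write

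$$\mathcal J_N(\varphi,g)=\frac1N\sum_iJ_i,\qquad \mathcal J_N^{\rm wo}(\varphi)=\sup_{g\in L^2_{\mathcal F}}\mathcal J_N(\varphi,g).$$

**Problem (PF):** Find a decentralized strategy attaining $V_N=\inf_\varphi\mathcal J_N^{\rm wo}(\varphi)$.

### A. A Normal Form

Let $K$ solve $\dot K+A^TK+KA-KBB^TK+Q=0$, $K(T)=H$. Set

$$\bar A=A-BB^TK,\qquad R=\sigma^TR_2\sigma,\qquad \Xi=(K+G^TR_2)\sigma,$$

$$\Theta=(I-\Gamma)^TQ(I-\Gamma)-Q-G^TR_2G.$$

Let $\kappa_-$ and $\kappa_+$ be the smallest and largest eigenvalues of $R$. Let $\Phi v$ solve $\dot x=\bar Ax+v$, $x(0)=0$. Define

$$\mathcal C(x,g)=\tfrac12\langle x,\Theta x\rangle+\langle x,\Xi g\rangle-\tfrac12\langle g,Rg\rangle,$$

$$M(w,g)=\tfrac12\|w\|^2+\mathcal C(x,g),\qquad x=\Phi(Bw+\sigma g).$$

Differentiating $x^TKx$ shows that $M$ is the cost (2) of the noiseless mean system with $\bar x_0=\eta=0$, $u=w-B^TKx$ and $f=\sigma g-Gx$. Differentiating $x^TPx$ then gives

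$$M(w,g)=\tfrac12\|u+B^TPx\|^2-\tfrac12\|R_2^{1/2}(f-R_2^{-1}Px)\|^2.\tag{4}$$

The map $(w,g)\mapsto(u+B^TPx,\,f-R_2^{-1}Px)$ is a bounded linear bijection. Hence the Hessian of $M$ is invertible.

It follows that the noiseless mean cost with the actual $\bar x_0,\eta$ has a unique stationary point $(\bar u,\bar g)$. Let $\bar x$ be its trajectory and $\bar J$ its value. From now on we subtract $\bar x,\bar u,\bar g,\int\bar g$ from $x_i,u_i,g,y_i$, respectively, and put $w_i=u_i+B^TKx_i$.

**Lemma 2.1.** *Let $J_0=\bar J+\frac12\operatorname{tr}S^TK(0)S+\frac12\int_0^T\operatorname{tr}\sigma^TK\sigma\,dt$. Then*

$$\mathcal J_N(\varphi,g)=J_0+\mathbb E\Big[\frac1{2N}\sum_i\|w_i\|^2+\mathcal C(x^{(N)},g)\Big].\tag{5}$$

*Proof.* After the translation, the expected linear part of the cost is the derivative of the noiseless cost in the direction $(\mathbb Eu^{(N)},\mathbb Eg)$. This is zero. For the quadratic part, use

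$$\frac1N\sum_i|x_i-\Gamma x^{(N)}|_Q^2=\frac1N\sum_i|x_i|_Q^2-|x^{(N)}|_Q^2+|(I-\Gamma)x^{(N)}|_Q^2$$

and apply Itô's formula to each $x_i^TKx_i$. $\square$

Two numbers govern the problem. The *coupling constant* $\beta$ is the least nonnegative number with

$$\langle\Phi Bw,\Theta\Phi Bw\rangle\ge-\beta\|w\|^2\qquad\text{for all }w.\tag{6}$$

The *LQ gain* $\gamma\ge0$ is defined by

$$\gamma^2=\sup_{f\ne0}\frac{\int_0^T(|(I-\Gamma)x|_Q^2+|B^TKx|^2)dt+|x(T)|_H^2}{\int_0^T|f|_{R_2}^2dt},\qquad \dot x=(\bar A+G)x+f,\ \ x(0)=0.$$

**Remark 2.1.** We have $\beta\le1$ if and only if $M(\cdot,0)\ge0$. This holds if $G^TR_2G\le(I-\Gamma)^TQ(I-\Gamma)$, and in particular if $G=0$. It also holds in the numerical example of [1], where $2M(w,0)=\int_0^1[u+(1-\tan(1-t))x]^2dt$. In that example the equation in (A2) is linear, so (A2) holds too.

### B. The Worst-Case Drift against a Linear Law

A *linear law* is a pair $\pi=(L,U)$, with $L$ square integrable and $U$ Volterra, under which every agent uses

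$$w_i(t)=L(t)\xi_i+\int_0^tU(t,s)\,dy_i(s).$$

It is affine in the original variables. Since the law of $(\xi_i,y_i)$ is absolutely continuous with respect to that of $(\xi_i,W_i)$, one version of the integral serves for all $g$. Linear laws form a Hilbert space with $\|\pi\|^2=\|L\|^2+\|U\|^2$.

Put $X=\Phi(BU+\sigma)$. Then $M(Ug,g)=-\frac12\langle g,D_Ug\rangle$, where

$$D_U=R-U^*U-X^*\Theta X-X^*\Xi-\Xi^TX.$$

The operator $R-D_U$ is Hilbert–Schmidt. For $U=0$, we have $D_0>0$ if and only if $\gamma<1$, and $D_0\ge0$ if and only if $\gamma\le1$. By (4), the kernel $U_P$ of the feedback $u=-B^TPx$ satisfies $D_{U_P}>0$.

For deterministic $g$, define $p_g$ and $z_g$ by

$$-\dot p_g=\bar A^Tp_g+\Theta Xg+\Xi g,\quad p_g(T)=0,\qquad z_g=Ug+B^Tp_g.$$

Then

$$\nabla_wM(Ug,g)=z_g,\qquad D_Ug=Rg-\Xi^TXg-\sigma^Tp_g-U^*z_g.\tag{7}$$

Define also $\Lambda_\pi g=S^Tp_g(0)+\int_0^TL^Tz_g\,dt$.

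Let $\xi=\sqrt N\xi^{(N)}$, $W=\sqrt NW^{(N)}$ and $w^\circ=L\xi+U\,dW$. Let $dx^\circ=(\bar Ax^\circ+Bw^\circ)dt+\sigma dW$ with $x^\circ(0)=S\xi$. Then

$$w^{(N)}=Ug+N^{-1/2}w^\circ,\qquad x^{(N)}=Xg+N^{-1/2}x^\circ.$$

Put $\vartheta(\pi)=\mathbb E\langle x^\circ,\Theta x^\circ\rangle$. This is a continuous quadratic function of $\pi$ that does not depend on $N$. Substitution in (5) gives

$$\mathcal J_N(\pi,g)=J_0+\frac{\|\pi\|^2}2+\frac{\vartheta(\pi)}{2N}+\mathbb E\Big[-\frac12\langle g,D_Ug\rangle+\frac1{\sqrt N}\big\langle g,\Lambda_\pi^*\xi+(R-D_U)\,dW\big\rangle\Big].\tag{8}$$

Indeed, the cross term is $N^{-1/2}$ times $\langle Ug,w^\circ\rangle+\langle\Theta Xg+\Xi g,x^\circ\rangle$. Its $\xi$-part is $\xi^T\Lambda_\pi g$, and its $W$-part is $\langle g,(R-D_U-X^*\Xi)\,dW\rangle$. A kernel supported on $s>t$, such as $X^*\Xi$, contributes zero in expectation because $g$ is adapted.

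**Proposition 2.1.** *The cost $\mathcal J_N^{\rm wo}(\pi)$ is finite if and only if $D_U>0$. In that case the maximizer $g_\pi$ is unique and linear in $(\xi,W)$, and*

$$\mathcal J_N^{\rm wo}(\pi)=J_0+\frac{\|\pi\|^2}2+\frac{\vartheta(\pi)}{2N}+\frac12\mathbb E\langle g_\pi,D_Ug_\pi\rangle,\tag{9}$$

$$N\,\mathbb E\langle g_\pi,D_Ug_\pi\rangle=\operatorname{tr}(\Lambda_\pi D_U^{-1}\Lambda_\pi^*)+\mathcal E(U).\tag{10}$$

*Here $\kappa_-\ell(U)\le\mathcal E(U)\le\kappa_+\ell(U)$, where $\ell(U)=\sum_j(\lambda_j-1-\log\lambda_j)$ and the $\lambda_j$ are the eigenvalues of $R^{-1/2}D_UR^{-1/2}$.*

*Proof.* Suppose $D=D_U>0$. The Gohberg–Krein theorem [17, Ch. IV] states that a uniformly positive Hilbert–Schmidt perturbation of the identity equals $(I+\tilde Y)^*(I+\tilde Y)$ for a Volterra $\tilde Y$. Apply it to $R^{-1/2}DR^{-1/2}$ and put $Y=R^{-1/2}\tilde YR^{1/2}$. Then

$$D=(I+Y)^*R(I+Y),\qquad R-D=-Y^*R-(I+Y)^*RY.$$

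The term $Y^*R$ contributes zero to (8). The map $g\mapsto g'=(I+Y)g$ is a bijection of $L^2_{\mathcal F}$, and the expectation in (8) becomes

$$\mathbb E\big[-\tfrac12\langle g',Rg'\rangle+\langle g',Rh\rangle\big],\qquad h=N^{-1/2}\big[(I+Y)D^{-1}\Lambda_\pi^*\xi-Y\,dW\big].$$

Since $h$ is adapted, the maximizer is $g'=h$, that is,

$$g_\pi=N^{-1/2}\big[D^{-1}\Lambda_\pi^*\xi+((I+Y)^{-1}-I)\,dW\big].\tag{11}$$

This proves (9) and (10) with $\mathcal E(U)=\|\tilde YR^{1/2}\|^2$.

The regularized determinant satisfies $\det_2((I+Z)(I+Z'))=\det_2(I+Z)\det_2(I+Z')e^{-\operatorname{tr}ZZ'}$ for Hilbert–Schmidt $Z,Z'$ [18, Ch. 9]. Also $\det_2(I+\tilde Y)=1$, because $\tilde Y$ has no nonzero eigenvalue. Hence $\|\tilde Y\|^2=\ell(U)$, which gives the bounds on $\mathcal E$.

If $D$ has a negative direction, deterministic $g$ make (8) arbitrarily large. Otherwise, if $D>0$ fails, then $D\ge0$ has a nontrivial kernel. Replacing $(R,D)$ by $(R+\varepsilon I,D+\varepsilon I)$ lowers (8), and the preceding computation applies. The corresponding $\ell$ tends to infinity as $\varepsilon\downarrow0$. $\square$

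**Lemma 2.2.** *If $N\ge\max\{2,1+\beta\}$, then $\mathcal J_N^{\rm wo}$ has a minimizer $\pi_N=(L_N,U_N)$ among linear laws. With $g_N=g_{\pi_N}$, the law $\pi_N$ is a stationary point of $\mathcal J_N(\cdot,g_N)$.*

*Proof.* For fixed $g$, write $\mathcal J_N(\pi,g)-J_0$ as

$$\frac{(N-1)\|\pi\|^2+\vartheta(\pi)}{2N}+\frac12\mathbb E\|w^{(N)}\|^2+\mathbb E\big[\mathcal C(Xg,g)+N^{-1/2}\langle\Theta Xg+\Xi g,x^\circ\rangle\big].$$

The first two terms are convex in $\pi$, by (6). Along a weakly convergent sequence of laws, $x^\circ$ converges weakly in mean square. Moreover, $Xg$ converges strongly, by compactness of $\Phi$ and dominated convergence. So the last term converges.

Thus each $\mathcal J_N(\cdot,g)$ is weakly sequentially lower semicontinuous, and so is their supremum. The supremum is finite at $(0,U_P)$. It is coercive because $\mathcal J_N(\pi,0)$ is coercive for $N>\beta$. A minimizer therefore exists, and it lies in the open set $\{D_U>0\}$. There (8) is uniformly concave in $g$, with coefficients polynomial in $\pi$. The envelope theorem gives the last assertion. $\square$

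### C. Exact Optimality

Let $\Sigma_N$ be the covariance operator of $g_N$, and put $a_N=(\|\Sigma_N\|_{\rm op}^{1/2}+N^{-1/2})^2$.

**Theorem 2.1.** *Let (A0)–(A2) hold and $N\ge\max\{2,1+\beta\}$. Suppose that $\beta\le1$, or that*

$$\beta\Big(\frac1N+\max\Big\{\frac1{N-1},\frac{a_N}{1+a_N}\Big\}\Big)<1.\tag{12}$$

*Then $\pi_N$ solves Problem (PF), and it is the only solution up to null sets.*

*Proof.* Let $\hat y_i,\hat w_i,\hat x^{(N)}$ be the processes generated by $(\pi_N,g_N)$. They are centered and jointly Gaussian. Let $\mathcal Y_i$ be the filtration of $(\xi_i,\hat y_i)$.

Fix any strategy $\varphi$. Let the adversary play $g_N+\mu$, where the deterministic function $\mu$ will be chosen in Step 3. Then $y_i=\hat y_i+\int\mu$, so $w_i$ is $\mathcal Y_i$-adapted. Write $w_i=\bar w_i+\hat w_i+v_i$ with $\bar w_i=\mathbb Ew_i$. The process $v_i$ is centered and $\mathcal Y_i$-adapted. Expanding (5) and using (6) gives

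$$\begin{aligned}\mathcal J_N(\varphi,g_N+\mu)-\mathcal J_N^{\rm wo}(\pi_N)\ \ge\ &\frac1N\sum_i\mathbb E\langle\zeta_i,v_i\rangle\\&+\frac1{2N}\sum_i\mathbb E\|v_i\|^2-\frac\beta2\mathbb E\|v^{(N)}\|^2\\&+\frac1{2N}\sum_i\|\bar w_i-\bar w^{(N)}\|^2+M(\bar w^{(N)},\mu),\end{aligned}\tag{13}$$

where $\zeta_i=\hat w_i+B^T\Phi^*(\Theta\hat x^{(N)}+\Xi g_N)$. We treat the three lines in turn.

*Step 1: The linear term vanishes.* By Lemma 2.2 and exchangeability, $\mathbb E\langle\zeta_i,L\xi_i+U\,d\hat y_i\rangle=0$ for every $(L,U)$. So, for almost every $t$, the vector $\zeta_i(t)$ is uncorrelated with $\xi_i$ and with $\hat y_i(s)$ for $s\le t$. By joint Gaussianity it is independent of $\mathcal Y_i(t)$. Hence $\mathbb E\langle\zeta_i,v_i\rangle=0$.

*Step 2: The centered quadratic term is coercive.* Take a vector $\alpha_0$ and a function $\alpha$ with $|\alpha_0|^2+\|\alpha\|^2=1$. Put $\nu_i=\alpha_0^T\xi_i+\int\alpha^TdW_i$. Then

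$$\alpha_0^T\xi_i+\int\alpha^Td\hat y_i=(\nu_i-\nu^{(N)})+\chi,\qquad \chi=\nu^{(N)}+\langle\alpha,g_N\rangle.$$

The two summands are independent, because $\chi$ depends only on $(\xi,W)$. With $a=\operatorname{Var}\chi-1/N$, the left side has variance $1+a$, and its covariance between two different agents is $a$.

The cross-covariance form is symmetric by exchangeability. So the largest correlation between linear functionals of two agents' observations is $\rho=\sup|a|/(1+a)$. Since $-1/N\le a\le a_N$,

$$\rho\le\max\{1/(N-1),\ a_N/(1+a_N)\}.$$

By (11), $N\operatorname{Var}\chi=|\alpha_0+\Lambda_{\pi_N}D_{U_N}^{-1}\alpha|^2+\|(I+Y^*)^{-1}\alpha\|^2$. This is bounded away from zero uniformly in $(\alpha_0,\alpha)$. Hence $\rho<1$, even for $N=2$.

The Gebelein–Kolmogorov–Rozanov theorem [19, Ch. 10] states that, for two jointly Gaussian families, the largest correlation between square-integrable functions equals the largest correlation between linear functions. Apply it to the coordinates of $v_i$ and $v_j$ in an orthonormal basis. For $i\ne j$ this gives $\mathbb E\langle v_i,v_j\rangle\le\rho(\mathbb E\|v_i\|^2\,\mathbb E\|v_j\|^2)^{1/2}$. Therefore

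$$\mathbb E\|v^{(N)}\|^2\le\Big(\frac1N+\frac{N-1}N\rho\Big)\frac1N\sum_i\mathbb E\|v_i\|^2.$$

Under either hypothesis, the second line of (13) is nonnegative. It vanishes only if all $v_i=0$.

*Step 3: Choice of $\mu$.* The mean input $\bar w^{(N)}$ depends on $\mu$. Define

$$x_\mu=\Phi\big(B\bar w^{(N)}(\mu)+\sigma\mu\big),\qquad \mathcal T\mu=\sigma^{-1}(G+R_2^{-1}P)x_\mu.$$

Apply (3) to $g_N+\mu1_{[0,t]}$. By causality, $|\mathcal T\mu(t)|^2\le C(1+\int_0^t|\mu|^2ds)$. So $\mathcal T$ maps the closed convex set $\{\mu:|\mu(t)|^2\le Ce^{Ct}\text{ a.e.}\}$ into itself. The image is bounded in $H^1(0,T)$, hence relatively compact in $L^2$.

The process $W_i-W^{(N)}$ is a nondegenerate Brownian motion independent of $(\xi_i,W^{(N)},g_N)$. By the Cameron–Martin formula, the law of $(\xi_i,\hat y_i+\int\mu)$ is continuous in $\mu\in L^2$ for the total variation distance. Together with (3) and the Cauchy–Schwarz inequality, this shows that $\mathcal T$ is continuous.

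Schauder's theorem gives a fixed point $\mu=\mathcal T\mu$. For this $\mu$, the negative square in (4) vanishes, so

$$M(\bar w^{(N)},\mu)=\tfrac12\|\bar w^{(N)}+B^T(P-K)x_\mu\|^2\ge0.$$

Now (13) gives $\mathcal J_N^{\rm wo}(\varphi)\ge\mathcal J_N^{\rm wo}(\pi_N)$.

If equality holds, then $v_i=0$, $\bar w_i=\bar w^{(N)}$, and the last square vanishes. Then $x_\mu$ solves a homogeneous linear equation with zero initial value, so $x_\mu$, $\mu$ and $\bar w_i$ are zero. Thus $\varphi$ and $\pi_N$ agree under the law of $(\xi_i,\hat y_i)$. That law is Gaussian and absolutely continuous with respect to the law of $(\xi_i,W_i)$, so the two laws are equivalent. This proves uniqueness. $\square$

## III. Robust Social Control of a Large Population

### A. The Consistency System

Formula (9) suggests the following auxiliary problem.

**(P∞):** Minimize $\frac12\|U\|^2$ over Volterra kernels with $D_U\ge0$.

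For a finite-rank operator $\Sigma=\sum_{j=1}^ke_j\otimes e_j$, its Lagrangian is

$$\mathcal L(U)=\tfrac12\|U\|^2-\tfrac12\operatorname{tr}(\Sigma D_U)=\tfrac12\|U\|^2+\sum_jM(Ue_j,e_j).$$

Writing $D_*=D_{U_*}$, the first-order conditions are

$$\mathcal L'(U_*)=0,\qquad D_*\Sigma=0.\tag{14}$$

These conditions reduce to ordinary differential equations. Let $\mathbf e,\mathbf x,\mathbf p,-\Psi$ be the matrices with columns $e_j,Xe_j,p_{e_j},z_{e_j}$, computed for $U_*$. By (7), the first condition says

$$U_*(t,s)=\Psi(t)\mathbf e(s)^T,\qquad s<t.\tag{15}$$

Substituting this in the definitions and in $D_*e_j=0$ gives the *consistency system*

$$\begin{cases}\dot{\mathbf x}=\bar A\mathbf x+B\Psi\Pi+\sigma\mathbf e,&\mathbf x(0)=0,\\ \dot{\mathbf p}=-\bar A^T\mathbf p-\Theta\mathbf x-\Xi\mathbf e,&\mathbf p(T)=0,\\ \dot\Pi=\mathbf e^T\mathbf e,&\Pi(0)=0,\\ \dot\Omega=-\Psi^T\Psi,&\Omega(T)=0,\\ \Psi=-B^T\mathbf p(I+\Pi)^{-1},\\ R\mathbf e+\mathbf e\Omega=\Xi^T\mathbf x+\sigma^T\mathbf p.\end{cases}\tag{16}$$

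Conversely, a solution of (16) defines through (15) a pair satisfying (14). We can now state the coupling condition.

**(A3)** For some $k\ge0$, system (16) has a solution with $\Pi(T)>0$, $D_*\ge0$ and

$$(\beta-1)\|\Pi(T)\|_{\rm op}<1.$$

For $k=0$, this means $U_*=0$, $\Sigma=0$ and $D_0\ge0$. Proposition 3.1 gives conditions on the data that ensure (A3).

Put $\pi_*=(0,U_*)$. Since $\mathcal L$ is quadratic, (14) gives, for every $\pi=(L,U)$,

$$\tfrac12\|\pi\|^2-\tfrac12\|U_*\|^2=\tfrac12\operatorname{tr}(\Sigma D_U)+q(\pi),\tag{17}$$

$$q(\pi)=\tfrac12\|\pi-\pi_*\|^2+\sum_jM((U-U_*)e_j,0).$$

We have $\|\Sigma\|_{\rm op}=\|\Pi(T)\|_{\rm op}$ and $M(w,0)\ge\frac12(1-\beta)\|w\|^2$. So (A3) implies

$$c\|\pi-\pi_*\|^2\le q(\pi)\le C\|\pi-\pi_*\|^2.\tag{18}$$

In particular, $U_*$ is the unique solution of (P∞), even when that problem is not convex.

The constraint is locally finite-dimensional. Let $\mathcal N=\ker D_*$ and $m=\dim\mathcal N$, so that $k\le m<\infty$. Split $D_U$ into blocks $D_{ab}$ along $\mathcal N\oplus\mathcal N^\perp$. Near $U_*$ we have $D_{22}>0$, and we set

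$$\iota_U=\begin{pmatrix}I\\-D_{22}^{-1}D_{21}\end{pmatrix},\qquad \Delta_U=\iota_U^*D_U\iota_U=D_{11}-D_{12}D_{22}^{-1}D_{21}.$$

Then $D_U\ge0$ if and only if $\Delta_U\ge0$, and likewise for strict positivity. We have $\Delta_{U_*}=0$. The derivative $\mathcal A$ of $\Delta$ at $U_*$ is given by

$$\langle e,\mathcal A(Z)e\rangle=-2\langle z_e,Ze\rangle,\qquad e\in\mathcal N.$$

The next lemma is the reason why no genericity assumption is needed for the rates.

**Lemma 3.1.** *If (14) holds with $D_*\ge0$, then $\mathcal A$ maps the Volterra kernels onto the symmetric operators on $\mathcal N$.*

*Proof.* Since $R>0$ and $\Pi,\Omega\ge0$, the last two equations of (16) determine $\Psi$ and $\mathbf e$ as analytic functions of $(t,\mathbf x,\mathbf p,\Pi,\Omega)$. Thus (16) is an analytic differential equation, and $\Psi,\mathbf e$ are analytic in $t$.

For $e\in\mathcal N$, put $h_1=\int_0^t\mathbf e^Te\,ds$ and $h_2=\int_t^T\Psi^Tz_e\,ds$. By (7),

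$$Re=\Xi^TXe+\sigma^Tp_e+\mathbf eh_2,\qquad z_e=\Psi h_1+B^Tp_e.$$

So $(Xe,p_e,h_1,h_2)$ solves a linear differential equation with analytic coefficients. Hence $e$ and $z_e$ are analytic.

If $e\in\mathcal N$ and $z_e=0$, then (7) shows that both partial gradients of $M$ vanish at $(U_*e,e)$. The Hessian of $M$ is invertible, so $e=0$.

Suppose now that a nonzero symmetric operator $\sum_j\alpha_jf_j\otimes f_j$ annihilates the range of $\mathcal A$, where the $f_j\in\mathcal N$ are orthonormal and $\alpha_j\ne0$. Then $\sum_j\alpha_jz_{f_j}(t)f_j(s)^T=0$ for $s<t$. By analyticity this holds for all $s,t$. Linear independence gives $z_{f_j}=0$, hence $f_j=0$, a contradiction. $\square$

Stationarity reads $\langle U_*,Z\rangle=\frac12\operatorname{tr}(\Sigma\mathcal A(Z))$ for all $Z$. So under (A3), the lemma shows that $\Sigma$ and $k$ are unique. Consequently:

- if $\gamma<1$, then $k=m=0$;
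- if $\gamma=1$, then $k=0<m$;
- if $\gamma>1$, then $k\ge1$.

**Proposition 3.1.** *Under (A0)–(A2), assumption (A3) holds if $\beta\le1$, and it holds if $\gamma\le1$. For fixed $T$, it persists under small perturbations of the coefficients that preserve (A0)–(A2).*

*Proof.* We use the following multiplier rule [20, Sec. 3.1]. Suppose $U$ locally minimizes a $C^1$ function subject to a $C^1$ matrix inequality $\Delta_U\ge0$, and $\Delta_U+\Delta'_UZ>0$ for some $Z$. Then there is a multiplier $\Sigma\ge0$ with $\Delta_U\Sigma=0$ that makes the Lagrangian stationary.

If $\gamma\le1$, take $k=0$.

If $\beta\le1$, then $U\mapsto D_U$ is concave. The feasible set of (P∞) is closed and convex and contains $U_P$, so it has a least-norm element $U_*$. Form $\mathcal N,\Delta,\mathcal A$ at this point. Concavity gives $\mathcal A(U_P-U_*)>0$. The multiplier rule yields (14), and (A3) follows.

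For persistence, let a superscript $\varepsilon$ denote perturbed coefficients, and keep the splitting $\mathcal N\oplus\mathcal N^\perp$ fixed. By Lemma 3.1 and the implicit function theorem, the perturbed problems have feasible points converging to $U_*$. Their feasible sets are weakly sequentially closed, because $M^\varepsilon(Ug,g)$ is the sum of a convex and a weakly sequentially continuous function of $U$. So they have minimizers $U^\varepsilon$, and $\limsup\|U^\varepsilon\|\le\|U_*\|$.

The unperturbed operator satisfies $D_{U^\varepsilon}\ge-o(1)$. Hence (17) and (18) give $U^\varepsilon\to U_*$. The derivative of $\Delta^\varepsilon$ at $U^\varepsilon$ then converges to $\mathcal A$ and is onto. The multiplier rule gives multipliers $\hat\Sigma^\varepsilon$ on $\mathcal N$, and $\hat\Sigma^\varepsilon\to\Sigma$.

Since $D\iota=\Delta$ and $\Delta'=\iota^*D'\iota$, the operator $\iota^\varepsilon\hat\Sigma^\varepsilon(\iota^\varepsilon)^*$ satisfies the perturbed conditions (14). It converges to $\Sigma$. Finally, $\beta$ is continuous in the coefficients, so the strict inequality in (A3) persists. $\square$

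### B. Exact Optimality and Sharp Rates

**Theorem 3.1.** *Let (A0)–(A3) hold.*

*(i) For all large $N$, and for every $N\ge2$ if $\beta\le1$, the linear law $\pi_N$ is the unique solution of Problem (PF).*

*(ii) We have $\pi_N\to\pi_*$ and $V_N\to V_\infty:=J_0+\frac12\|U_*\|^2$. In the original variables, $\pi_*$ is the law*

$$u_i=\bar u-B^TK(x_i-\bar x)-B^T\mathbf p\,\hat\theta_i,\qquad \hat\theta_i(t)=(I+\Pi(t))^{-1}\int_0^t\mathbf e^T(dy_i-\bar g\,ds).$$

*(iii) We have $\|\Sigma_N-\Sigma\|_1\to0$. Under the optimal law and its worst-case drift, the original state average converges in distribution in $L^2(0,T)$ to $\bar x+\mathbf x\theta$, where $\theta\sim N(0,I_k)$. The covariance of this limit has rank $k$.*

*Proof.* See Appendix A. $\square$

**Remark 3.1.** The process $\hat\theta_i$ is the Kalman estimate of $\theta$ in the model $dy_i=(\bar g+\mathbf e\theta)dt+dW_i$. For $\gamma>1$, part (iii) shows that no deterministic function approximates the state average at the optimum. For $\gamma\ge1$, the operator $D_*$ is singular, so $\mathcal J_N^{\rm wo}(\pi_*)=\infty$ for every $N$. The rates below measure the cost of moving away from $\pi_*$ just far enough.

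Define $b_*:\mathcal N\to\mathbb R^{n_0}$ by $b_*e=S^Tp_e(0)$, with $p_e$ computed for $U_*$.

**Theorem 3.2.** *Let (A0)–(A3) hold.*

*(i) If $\gamma<1$, then $V_N-V_\infty=O(1/N)$.*

*(ii) If $\gamma=1$ and $S$ is invertible, then*

$$\lim_{N\to\infty}N^{2/3}(V_N-V_\infty)=c_*:=\inf_{Z:\ \mathcal A(Z)>0}\tfrac12\big\{\|Z\|^2+\operatorname{tr}(b_*\mathcal A(Z)^{-1}b_*^*)\big\}\in(0,\infty).$$

*(iii) If $\gamma>1$ and $S$ is invertible, then*

$$\lim_{N\to\infty}\sqrt N\,(V_N-V_\infty)=\|S^T\mathbf p(0)\|_1>0.$$

*(iv) If $\gamma\ge1$ and the initial states are deterministic, then $k+m\ge1$ and, for large $N$,*

$$\kappa_-\frac{k+m}4\frac{\log N}N-\frac CN\ \le\ V_N-V_\infty\ \le\ \kappa_+\frac{k+m}4\frac{\log N}N+\frac CN.$$

*The two leading constants agree when $\sigma^TR_2\sigma$ is a multiple of the identity, and in particular for scalar states.*

*Proof.* See Appendix B. $\square$

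## IV. An Example

Consider the scalar consensus model with $A=-1$, $B=\sigma=Q=\Gamma=1$, $G=H=\eta=0$ and $R_2=\kappa$. Then $P=0$ and $\beta\le1$, so (A2) and (A3) hold for all $T$ and $\kappa$.

On $[0,T)$ we have $0<K<\sqrt2-1$. The operator $\mathcal G=K\Phi$ has a positive kernel on $s<t$, and $\|\mathcal G\|_{\rm op}\le\sqrt2-1$. Moreover,

$$2M(w,g)=\|(I-\mathcal G)w-\mathcal Gg\|^2-\kappa\|g\|^2,\qquad \gamma=\|\mathcal G\|_{\rm op}/\sqrt\kappa.$$

Thus every case of Theorem 3.2 occurs as $\kappa$ and $S$ vary.

The kernel of $\mathcal G^*\mathcal G$ is positive almost everywhere, so its top eigenvalue is simple by Jentzsch's theorem. Hence $(k,m)=(0,1)$ at $\gamma=1$. For $\gamma$ slightly larger, $U_*$ is close to zero by the proof of Proposition 3.1. So $m\le1$, and therefore $(k,m)=(1,1)$. For deterministic initial states, the coefficient of $\log N/N$ thus takes the values $0$, $\kappa/4$ and $\kappa/2$ as $\gamma$ passes through $1$.

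Arbitrarily large $k$ also occur.

**Proposition 4.1.** *In this model, fix $\kappa<(1-1/\sqrt2)^2$. Then $k\ge cT$ for all large $T$.*

*Proof.* As $T-t\to\infty$, we have $K(t)\to\sqrt2-1$. The corresponding limit of $\mathcal G$ is convolution with $(\sqrt2-1)e^{-\sqrt2t}$, whose operator norm is $1-1/\sqrt2>\sqrt\kappa$. Take a compactly supported unit function that nearly attains this norm. Its disjoint translates give at least $cT$ orthonormal functions $g_j$ with $\|\mathcal Gg_j\|\ge\sqrt\kappa+\varepsilon$, where $\varepsilon>0$ does not depend on $T$. Since $D_*\ge0$, we get $\|(I-\mathcal G)U_*g_j\|\ge\varepsilon$. Hence $\|U_*\|^2\ge cT$.

For an upper bound, let $F(t,s)=\mathbf e(t)(I+\Pi(t))^{-1}\mathbf e(s)^T$ for $s<t$. Then $(I-F)\mathbf e=\mathbf e(I+\Pi)^{-1}$, and

$$\|F\|^2+\sum_j\|(I-F)e_j\|^2=\int_0^T\operatorname{tr}\big((I+\Pi)^{-1}\dot\Pi\big)dt=\log\det(I+\Pi(T)).$$

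By (17) and (18), $U_*$ minimizes $\mathcal L$. Compare it with $U=(I-\mathcal G)^{-1}\mathcal GF$. Both $\mathcal G$ and $(I-\mathcal G)^{-1}\mathcal G$ have operator norm below $1$, so

$$\|U_*\|^2\le2\mathcal L(U)\le\log\det(I+\Pi(T))-\kappa\operatorname{tr}\Pi(T)\le k\log(1/\kappa).$$

The two bounds give the claim. $\square$

## V. Concluding Remarks

Under (A0)–(A3), the feedback version of the robust social optimum problem of [1] has an exact affine solution for large populations, and its convergence rate has been determined for nonsingular and for zero initial covariance. When the dynamics are uncoupled, (A3) is automatic and exact optimality holds for every $N\ge2$.

No claim is made when (A3) fails, which requires both $\beta>1$ and $\gamma>1$. It is open whether nonlinear signalling helps there. The infinite horizon is also not treated. Proposition 4.1 indicates that a consistency system of fixed finite dimension will not suffice for it.

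## Appendix A: Proof of Theorem 3.1

Put $F_N(\pi)=\mathcal J_N^{\rm wo}(\pi)-V_\infty$. By (9) and (17), whenever $D_U>0$,

$$F_N(\pi)=\tfrac12\operatorname{tr}(\Sigma D_U)+q(\pi)+\tfrac12\mathbb E\langle g_\pi,D_Ug_\pi\rangle+\frac{\vartheta(\pi)}{2N}.\tag{A.1}$$

We first express this in terms of the $m\times m$ matrix $\Delta=\Delta_U$. Write $\delta=\|\pi-\pi_*\|$ and $b=\Lambda_\pi\iota_U$. Then $b=b_*+O(\delta)$ and $\Delta=O(\delta)$.

**Lemma A.1.** *Uniformly for $\pi$ near $\pi_*$ with $\Delta>0$,*

$$F_N(\pi)=\tfrac12\operatorname{tr}(\Sigma\Delta)+\tilde q(\pi)+\frac{\operatorname{tr}(b\Delta^{-1}b^*)+\mathcal E(U)}{2N}+O(1/N),\tag{A.2}$$

*where $c\delta^2\le\tilde q\le C\delta^2$, with $\tilde q=\delta^2/2$ if $k=0$. Moreover,*

$$\kappa_-\log\det\Delta^{-1}-C\le\mathcal E(U)\le\kappa_+\log\det\Delta^{-1}+C.\tag{A.3}$$

*Every sufficiently small symmetric $\Delta$ is attained by a law $(0,U)$ with $\delta\le C\|\Delta\|$.*

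*Proof.* Take $\tilde q=q+\frac12\operatorname{tr}(\Sigma D_{12}D_{22}^{-1}D_{21})$. The added term is nonnegative and $O(\delta^2)$. Block inversion gives

$$D_U^{-1}=\iota_U\Delta^{-1}\iota_U^*+(0\oplus D_{22}^{-1}).$$

Now (A.2) follows from (A.1) and (10).

The operator $R^{-1/2}D_UR^{-1/2}$ is congruent to $\Delta\oplus D_{22}$ through operators that are uniformly bounded together with their inverses. By the min–max principle, its $m$ smallest eigenvalues are comparable to those of $\Delta$, and the others are bounded away from zero. The others contribute at most $C\|R-D_U\|^2$ to $\ell(U)$. Thus $\ell(U)=\log\det\Delta^{-1}+O(1)$, which gives (A.3).

The last assertion follows from Lemma 3.1 and the inverse function theorem. $\square$

*Convergence of the laws.* Choosing $\Delta=N^{-1/2}I$ gives $F_N(\pi_N)\le CN^{-1/2}$. In (A.1), the first three terms are nonnegative and $|\vartheta|\le C(1+\delta^2)$. By (18),

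$$\pi_N\to\pi_*,\qquad F_N(\pi_N)\to0,\qquad \operatorname{tr}(\Sigma_ND_{U_N})\to0.\tag{A.4}$$

*Convergence of the covariances.* Put $\tau_N=1+\operatorname{tr}\Sigma_N$, and let $\hat\Sigma_N$ be the compression of $\Sigma_N$ to $\mathcal N$. We have $D_{U_N}\to D_*$, and $D_*$ is uniformly positive on $\mathcal N^\perp$. So (A.4) shows that the component of $g_N$ in $\mathcal N^\perp$ has mean square $o(\tau_N)$. By the Cauchy–Schwarz inequality,

$$\|\Sigma_N-\hat\Sigma_N\|_1=o(\tau_N).$$

Differentiate (8) in $U$ with $g=g_N$ fixed. Lemma 2.2 gives, for every Volterra $Z$,

$$\langle U_N,Z\rangle=\tfrac12\operatorname{tr}\big(\Sigma_N\,D'_{U_N}(Z)\big)+O(N^{-1/2}\tau_N)\|Z\|.$$

Subtracting $\langle U_*,Z\rangle=\frac12\operatorname{tr}(\Sigma\mathcal A(Z))$ yields

$$\operatorname{tr}\big((\hat\Sigma_N-\Sigma)\mathcal A(Z)\big)=o(\tau_N)\|Z\|.$$

By Lemma 3.1, $\|\hat\Sigma_N-\Sigma\|_1=o(\tau_N)$. Hence $\|\Sigma_N-\Sigma\|_1=o(1+\operatorname{tr}\Sigma_N)$. This shows first that $\operatorname{tr}\Sigma_N$ is bounded, and then that $\Sigma_N\to\Sigma$ in trace norm.

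*Conclusion.* The left side of (12) converges to $\beta\|\Sigma\|_{\rm op}/(1+\|\Sigma\|_{\rm op})$, which is less than $1$ by (A3). Theorem 2.1 proves (i). Part (ii) follows from (A.4), (15) and (16).

The $g_N$ are centered Gaussian and their covariances converge in trace norm, so they converge in distribution to $\mathbf e\theta$. The formula $x^{(N)}=Xg_N+N^{-1/2}x^\circ$ gives the limit in (iii). Finally, $X=\Phi(\sigma+BU_*)$ is injective, because $\sigma$ is invertible and $U_*$ is Volterra. So the $k$ columns of $\mathbf x$ are linearly independent in $L^2$. $\square$

## Appendix B: Proof of Theorem 3.2

By Theorem 3.1, for large $N$ the difference $V_N-V_\infty$ equals $F_N(\pi_N)=\min F_N$, and $\pi_N$ lies in the neighbourhood of Lemma A.1.

*Part (i).* Here $m=0$, and (A.2) reads $F_N=\delta^2/2+O(1/N)$.

*Part (ii).* Here $\pi_*=0$ and $\Sigma=0$. For $e\in\mathcal N$ we have $Re=\Xi^TXe+\sigma^Tp_e$. So $(Xe,p_e)$ solves a homogeneous linear differential equation with $(Xe)(0)=0$. If $p_e(0)=0$, then $e=0$. Thus $b_*$ is injective.

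The expression defining $c_*$ is therefore at least $\frac12\|Z\|^2+c/\|Z\|$, so $c_*>0$. Lemma 3.1 gives $c_*<\infty$.

Testing (A.2) with $\pi=(0,N^{-1/3}Z)$, where $\mathcal A(Z)>0$, gives $\limsup N^{2/3}F_N(\pi_N)\le c_*$. It follows from (A.2) that $Z_N=N^{1/3}U_N$ is bounded, and

$$0<N^{1/3}\Delta_{U_N}=\mathcal A(Z_N)+o(1).$$

Choose $Z_0$ with $\mathcal A(Z_0)=I$, and fix $\varepsilon\in(0,1)$. For large $N$, the matrix $\mathcal A(Z_N+\varepsilon Z_0)$ dominates both $N^{1/3}\Delta_{U_N}$ and $\frac\varepsilon2I$. Since $b\to b_*$ and $\mathcal E\ge0$,

$$\begin{aligned}N^{2/3}F_N(\pi_N)&\ge\tfrac12\|Z_N\|^2+\tfrac12\operatorname{tr}\big(b_*\mathcal A(Z_N+\varepsilon Z_0)^{-1}b_*^*\big)-o(1)\\&\ge c_*-C\varepsilon-o(1).\end{aligned}$$

Let $N\to\infty$ and then $\varepsilon\downarrow0$.

*Part (iii).* The Cauchy–Schwarz inequality for matrix norms gives

$$\tfrac12\operatorname{tr}(\Sigma\Delta)+\frac1{2N}\operatorname{tr}(b\Delta^{-1}b^*)\ge\frac{\|b\Delta^{-1/2}\|\,\|\Delta^{1/2}\Sigma^{1/2}\|}{\sqrt N}\ge\frac{\|b\Sigma^{1/2}\|_1}{\sqrt N}.$$

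Hence $\liminf\sqrt NF_N(\pi_N)\ge\|b_*\Sigma^{1/2}\|_1$.

For the upper bound, work on $\mathcal N$ and put

$$\Sigma_\varepsilon=\Sigma+\varepsilon I,\qquad O_\varepsilon=\big(\Sigma_\varepsilon^{1/2}(b_*^*b_*+\varepsilon I)\Sigma_\varepsilon^{1/2}\big)^{1/2}.$$

By Lemma A.1, the matrix $\Delta=N^{-1/2}\Sigma_\varepsilon^{-1/2}O_\varepsilon\Sigma_\varepsilon^{-1/2}$ is attained with $\delta=O(N^{-1/2})$. Then (A.2) and (A.3) give $\limsup\sqrt NF_N(\pi_N)\le\operatorname{tr}O_\varepsilon$. As $\varepsilon\downarrow0$, this bound tends to $\|b_*\Sigma^{1/2}\|_1$.

Since $b_*\Sigma b_*^*=S^T\mathbf p(0)\mathbf p(0)^TS$, the limit equals $\|S^T\mathbf p(0)\|_1$. With $\Pi$ and $\Omega$ held fixed, (16) is a homogeneous linear differential equation for $(\mathbf x,\mathbf p)$. So $\mathbf p(0)=0$ would force $\mathbf e=0$, contradicting $k\ge1$. The limit is therefore positive.

*Part (iv).* Now $b=0$. Split $\mathcal N$ into the range of $\Sigma$ and its orthogonal complement, and choose

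$$\Delta=N^{-1}I_k\oplus N^{-1/2}I_{m-k}.$$

Then $\operatorname{tr}(\Sigma\Delta)+\delta^2=O(1/N)$ and $\log\det\Delta^{-1}=\frac{k+m}2\log N$. The upper bound follows from (A.2) and (A.3).

For the lower bound, take any $\pi$ near $\pi_*$ with $\Delta>0$, and put $\tau=\operatorname{tr}(\Sigma\Delta)+\delta^2$. In an orthonormal basis adapted to the splitting, the first $k$ diagonal entries of $\Delta$ are at most $C\tau$. The others are at most $C\delta\le C\sqrt\tau$. Hadamard's inequality gives $\det\Delta\le C\tau^{(k+m)/2}$. Hence

$$F_N(\pi)\ge c\tau-\kappa_-\frac{k+m}{4N}\log\tau-\frac CN.$$

The right side is smallest when $\tau$ is a constant multiple of $1/N$. Its minimum is at least $\kappa_-\frac{k+m}4\frac{\log N}N-\frac CN$, which completes the proof. $\square$
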